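# Sharp Identification with Common Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruments may be exogenous only conditional on unobserved common confounders, for which complete proxies are observed. Existing results give sufficient conditions for point identification in this model. We determine everything that the model implies. With continuous proxies and an overlap condition, it is equivalent to a linear restriction in which the confounders do not appear: any signed reweighting of the instruments that preserves the distribution of the proxies also preserves their joint distribution with the potential outcomes. No index sufficiency, bridge function, separability or monotonicity is required. The equivalence gives the sharp identified set of any causal parameter, with primal and dual formulas for discrete treatments and outcomes. A second exact characterisation covers proxies with finitely many values. There, the sharp bound on the average treatment effect is NP-hard to approximate, even with a binary treatment and outcome. It becomes the value of a linear programme once two irrelevant coin flips are added to the proxies.

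**Keywords:** Causal Inference, Instrumental Variables, Proximal Learning, Completeness, Partial Identification

## 1 Introduction

Many candidate instruments share an unobserved cause with the outcome. Test scores shift college attendance, but they also reflect ability. Tien (2023) proposes to keep such instruments when proxies for this common confounder are observed, even if the proxies affect the treatment and the outcome. He shows that a control function which makes the instruments independent of complete proxies also makes them independent of the confounder. Causal effects are then point identified if enough instrument variation survives, and if the outcome model is separable or the first stage monotone. Set identification is left open.

The obstacle to sharp bounds is completeness. It asks for injectivity of an unknown operator, on the function space of an unknown variable, and it is neither a closed nor a convex condition. To show that a causal effect is compatible with the data, one must exhibit a confounder that reproduces the data exactly and for which the proxies are complete.

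Our main theorem removes the confounder from this problem. Call a signed measure on the instrument values a *balanced contrast* if the conditional laws of the proxies integrate to zero against it. The data reveal these contrasts. With continuous proxies, a suitable confounder exists if and only if each of them also cancels the joint conditional laws of the proxies and potential outcomes. The result is an equivalence between a latent variable model and restrictions on counterfactuals, in the spirit of Vytlacil (2002). It makes the identified set convex and yields sharp bounds. It also shows exactly when a control function exhausts the model, and that counting the dimensions of instruments and confounders adds nothing.

The necessity half of the equivalence is a familiar use of completeness in proximal learning. Versions of it appear in the single-proxy test of Miao et al. (2018), the control functions of Nagasawa (2018) and Tien (2023), and the treatment bridge functions of Cui et al. (2024). Our contribution is sufficiency. Canay et al. (2013) and Andrews (2017) show that completeness can be obtained by slightly changing a distribution. We also use a perturbation, but ours must leave the joint law of all observed and counterfactual variables exactly unchanged.

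Other work on invalid instruments adds restrictions of a different kind. Tien (2022) and Dukes et al. (2025) combine proxies with restrictions on the outcome model or first stage. Diegert et al. (2026) and Olivas-Martinez and Tchetgen Tchetgen (2026) derive bounds under sensitivity models. Ghassami et al. (2023) bound effects with proxies that need not be complete. To our knowledge, sharp bounds for confounded instruments with complete proxies have not been available. Ours contain those of Manski (1990) and Balke and Pearl (1997) as extreme cases.

Two related ideas come from outside econometrics. Our linear restriction has the form of preparation noncontextuality (Spekkens, 2005), for which Schmid et al. (2018) give linear programmes in finite settings. Discrete proxies lead to a nested polytope problem, whose exact versions are known to be hard (Vavasis, 2009; Gillis and Glineur, 2012). We prove hardness of approximation for the causal bound itself, by a reduction in the spirit of Stockmeyer (1975).

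## 2 Setup

We observe an outcome $Y$, a treatment $A$, instruments $Z$ and proxies $W$. The support $\mathcal Z$ of $Z$ is a compact metric space, possibly finite. Other variables take values in standard Borel spaces. We write $C(\mathcal Z)$ for the continuous functions on $\mathcal Z$ and $\|\cdot\|$ for the supremum norm.

Let $V$ collect the potential outcomes and, if desired, potential treatments or structural disturbances. Put $X=(V,W)$. A *structure* is a law of $(V,Y,A,Z,W)$ that reproduces the observed law and obeys the maintained restrictions on these variables, such as $Y=Y(A)$.

**Definition 2.1 (Regularity).** A variable $B$ is *regular* if the law of $Z$ given $B$ has a continuous, strictly positive density $p_B=p_B(B,\cdot)$ with respect to $P_Z$, and $\mathbb E\|p_B\|^2<\infty$.

For regular $B$, the law of $B$ given $Z=z$ is $P_{B|z}(db)=p_B(b,z)P_B(db)$, which is defined for every $z$.

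**Assumption 2.1 (Common Confounding).** There is an unobserved variable $U$ with the following properties.

1. Exogeneity: $(V,W)\perp\!\!\!\perp Z\mid U$.
2. Completeness: if $g\in\mathcal L_2(U)$ and $\mathbb E[g(U)\mid W]=0$, then $g(U)=0$.
3. Overlap: $U$ is regular.

Assumption 2.1.1 is the joint form of the two exogeneity conditions that Tien (2023) states separately. It holds whenever the disturbance in $Z$ is independent of the other structural disturbances given $U$. The proxies may affect both $A$ and $Y$, and selection into treatment is unrestricted. Assumption 2.1.2 is his completeness condition. With finite $\mathcal Z$, assumption 2.1.3 only says that every instrument value can occur at every value of $U$. It implies that $W$ is regular, which we maintain throughout.

A structure is *admissible* if it can be extended by some $U$ satisfying assumption 2.1. The identified set of a parameter is the set of its values over admissible structures.

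## 3 Eliminating the Confounder

### 3.1 Balanced Contrasts

The *balanced contrasts* are the finite signed measures on $\mathcal Z$ in

$$\mathcal N=\Big\{\nu:\int P_{W|z}\,d\nu(z)=0\Big\}.\tag{3.1}$$

Let $\mathcal S_0$ be the space of functions $z\mapsto\mathbb E[b(W)\mid Z=z]$ with $b$ bounded, and let $\mathcal S$ be its closure in $C(\mathcal Z)$. Then $\mathcal N$ is the annihilator of $\mathcal S$. Both are determined by the law of $(Z,W)$.

**Definition 3.1 (Balance).** A structure is *balanced* if $X=(V,W)$ is regular and

$$\int P_{X|z}\,d\nu(z)=0\quad\text{for every }\nu\in\mathcal N.\tag{3.2}$$

**Lemma 1.** *For regular $X$, condition (3.2) holds if and only if $p_X\in\mathcal S$ almost surely. Under assumption 2.1, $p_U\in\mathcal S$ almost surely, $p_X=\mathbb E[p_U\mid X]$, and the structure is balanced.*

A control function uses the contrasts $\delta_z-\delta_{z'}$ with $P_{W|z}=P_{W|z'}$. There can be many others. For example, let $Z$ be uniform on $[0,1]^2$ and $W\mid Z=z\sim N(z_1,1+z_2)$. No two instrument values share a proxy distribution. Yet the conditional density solves the heat equation in $z$, so $(\partial_2\varphi+\tfrac12\partial_1^2\varphi)\,dz$ is balanced for every smooth $\varphi$ supported inside the square.

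### 3.2 Equivalence

**Theorem 1 (Elimination of the confounder).** *Suppose the law of $W$ is not concentrated on a countable set. A structure is admissible if and only if it is balanced. The confounder can always be chosen integer-valued, or scalar with a Lebesgue density, and so that completeness holds for all integrable $g$.*

The choice $U=X$ would satisfy exogeneity, but $W$ is generally not complete for it. The proof instead writes $P_{X|z}$ as a countable mixture whose weights are regressions of functions of $W$ on $Z$. It then perturbs the mixture components by rapidly oscillating functions of $W$. The perturbations cancel at every $z$, but they make the components linearly independent.

**Corollary 1 (Identified set).** *Under the condition of theorem 1, the identified set of any parameter is the set of its values over balanced structures. The model is compatible with the data if and only if a balanced structure exists.*

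Outcomes and treatments are arbitrary in corollary 1. If the maintained restrictions are preserved by mixing, as $Y=Y(A)$ is, the identified set for the law of $V$ is convex.

Strict positivity cannot be deleted from the equivalence. Let $B_1,B_2$ be fair bits, $J$ uniform on $\{1,2\}$ and $N$ uniform on $[0,1]$, all independent. Put

$$V=(B_1,B_2),\qquad Z=(J,B_J),\qquad W=(B_1,B_1B_2,N).$$

Up to scale, the only balanced contrast compares $J=1$ with $J=2$, so (3.2) holds. Exogeneity and completeness force $U$ to be independent of $J$. Since $Z\perp\!\!\!\perp V\mid U$, both bits are then functions of $U$. But $\mathbb E[(1-B_1)(2B_2-1)\mid W]=0$, which contradicts completeness.

### 3.3 Restrictions on the Confounder

In the linear model, identification requires more instruments than confounders. Nonparametrically this count has no force, because theorem 1 always provides a scalar confounder. In particular, if $\mathcal N=\{0\}$, every structure with regular $X$ is admissible.

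This can happen with a scalar proxy and any number of instruments. Take uniform marginals on $[0,1]^d$ and $[0,1]$, and

$$p_W(w,z)=1+\sum_{i\ge1}e^{-i}\varphi_i(z)\cos(\pi iw),$$

where the $\varphi_i$ are the centred non-constant monomials. Then $\mathcal S$ contains all polynomials, so $\mathcal N=\{0\}$.

Monotone selection within latent types can be equally empty.

**Corollary 2 (Monotonicity given the confounder).** *Let $\mathcal Z$ be finite, $A$ binary and $W$ atomless, and let $V$ include the potential treatments $A(z)$. For any balanced structure with a positive share of never-takers, $U$ can be chosen so that for all $z,z'$, conditional on $U$, either $A(z)\ge A(z')$ almost surely or $A(z)\le A(z')$ almost surely.*

Monotonicity in a direction common to everyone is different. It restricts $V$ itself and enters corollary 1 as a maintained restriction.

### 3.4 When a Control Function Suffices

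The minimal control function is $\tau(z)=P_{W|z}$. It is continuous in total variation, so its range $\mathcal T$ is compact. Conditioning on it uses the restriction

$$P_{X|z}=P_{X|z'}\quad\text{whenever }\tau(z)=\tau(z').\tag{3.3}$$

**Corollary 3.** *Restrictions (3.2) and (3.3) are equivalent for all $V$ with regular $X$ if and only if no non-zero finite signed measure $\mu$ on $\mathcal T$ satisfies $\int t\,d\mu(t)=0$.*

The control function therefore exhausts the model exactly when the proxies are also complete, in this sense, for the control variable. This fails whenever $\mathcal T$ has more points than the dimension of a finite-dimensional $\mathcal S$.

## 4 Set Identification

### 4.1 Sharp Bounds

Let $A$ and $Y$ take values in finite sets $\mathcal A$ and $\mathcal Y$, each with at least two elements. Let $V=(Y(a))_{a\in\mathcal A}$ range over the response types $\rho\in\mathcal R=\mathcal Y^{\mathcal A}$. The parameter is $\theta=\mathbb E[\phi(V)]$. For the average treatment effect, $\phi(\rho)=\rho_1-\rho_0$. Write the observed law as

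$$\Pr(A=a,\,Y=y,\,W\in dw\mid Z=z)=p_{ay}(w,z)\,P_W(dw).$$

Let $K_w$ be the set of $\ell\in C(\mathcal Z)^{\mathcal R}$ such that at each $z$ there are numbers $m_{a\rho}\ge0$ with

$$\sum_a m_{a\rho}=\ell_\rho(z),\qquad\sum_{\rho:\rho_a=y}m_{a\rho}=p_{ay}(w,z).\tag{4.1}$$

These are the masses of the response types that agree with the data at proxy value $w$. Define

$$\bar\theta(w)=\sup\Big\{\sum_\rho\phi(\rho)\int\ell_\rho\,dP_Z:\ \ell\in K_w\cap\mathcal S^{\mathcal R}\Big\},\qquad\bar\theta=\mathbb E[\bar\theta(W)],\tag{4.2}$$

and define $\underline\theta$ in the same way with an infimum.

**Assumption 4.1 (Interior Structure).**

1. The functions $p_{ay}(w,\cdot)$ are continuous.
2. In some balanced structure, every response type has positive probability given $W$.
3. Either $\dim\mathcal S<\infty$, or in that structure $\Pr(A=a\mid V,W,Z)\ge e(W)$ for all $a$ and some function $e>0$.

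With finite $\mathcal Z$, only the second condition is a restriction.

**Theorem 2 (Sharp bounds).** *Under assumption 4.1, the values of $\theta$ over balanced structures form an interval with endpoints $\underline\theta$ and $\bar\theta$. Under the condition of theorem 1, this interval is the identified set. Moreover, for almost every $w$,*

$$\bar\theta(w)=\inf\ \sum_{a,y}\int p_{ay}(w,z)\,d\Big(\bigvee_{\rho:\rho_a=y}\nu_\rho\Big)(z),\tag{4.3}$$

*where the infimum is over finite signed measures with $\int P_{W|z}\,d\nu_\rho(z)=\phi(\rho)P_W$ for every $\rho$.*

Here $\bigvee\nu_\rho$ is the measure whose density is the pointwise maximum of the densities of the $\nu_\rho$. Formula (4.3) reweights the instruments for each response type while preserving the proxy distribution. It then gives each observation the largest weight among its compatible types.

If $\mathcal N=\{0\}$, the only choice is $\nu_\rho=\phi(\rho)P_Z$, and we recover the no-assumption bounds of Manski (1990). If $Z\perp\!\!\!\perp W$, then $\mathcal S$ consists of constants, and (4.2) is the programme of Balke and Pearl (1997) conditional on $W$.

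Balance also makes conditional exogeneity refutable. Let $\nu\in\mathcal N$ have positive and negative parts $\nu^\pm$. These have equal mass and give $\Pr(Y(a)=y\mid z)$ the same integral, so

$$\int\Pr(A=a,Y=y\mid z)\,d\nu^++\int\Pr(A=a,Y\ne y\mid z)\,d\nu^-\le\nu^+(\mathcal Z).$$

This extends the instrumental inequality of Pearl (1995).

### 4.2 Point Identification

**Corollary 4.** *Let $\mathcal Z$ be finite and $A$ binary, and let the condition of theorem 1 hold. Suppose some balanced structure has $\Pr(V=\rho,A=a\mid W,Z=z)>0$ for all $\rho$ whenever $\Pr(A=a\mid z)>0$. The average treatment effect is point identified if and only if, for both values of $a$,*

$$P_W\in\operatorname{span}\{P_{W|z}:\Pr(A=a\mid z)=1\}.\tag{4.4}$$

Ordinary proximal learning is the case in which the instruments consist of $A$ and a second proxy. Condition (4.4) then says that the treatment bridge function of Cui et al. (2024) exists. In this setting the bridge function is necessary as well as sufficient.

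## 5 Discrete Proxies

Now let $W$ take $k<\infty$ values, as in the application of Tien (2023). Completeness then also limits the number of latent types. The next theorem shows that this is its only additional implication. Let

$$\mathcal D=\Big\{\psi\in\mathcal S:\ \psi\ge0,\ \int\psi\,dP_Z=1\Big\}.$$

**Theorem 3 (Elimination with discrete proxies).** *A structure is admissible if and only if $X$ is regular and there are at most $k$ strictly positive elements of $\mathcal D$ whose convex hull contains $p_X$ almost surely.*

The bounds of theorem 2 remain valid. They remain sharp when the limit on the number of types does not bind.

**Corollary 5.** *Under assumption 4.1, the identified set has infimum $\underline\theta$ and supremum $\bar\theta$ in each of the following cases.*

1. *$\mathcal D$ has at most $k$ extreme points, as it does when $\dim\mathcal S\le2$.*
2. *$W=(W_0,N)$, where $N$ is uniform on $|\mathcal R|$ values and independent of $(Y,A,Z,W_0)$.*

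With binary $A$ and $Y$, the variable $N$ is a pair of coin flips. For finite $\mathcal Z$, (4.2) is then a linear programme in $8|\mathcal Z|$ variables for each $w$. Without the coin flips, the problem can be intractable.

**Theorem 4 (Hardness).** *There is a constant $\epsilon_0>0$ such that the following problem is NP-hard. Given a rational probability table for $(Y,A,Z,W)$ with binary $A$ and $Y$, approximate the supremum of the identified set of the average treatment effect within $\epsilon_0$. This remains true if all probabilities are positive, the identified set is non-empty, assumption 4.1 holds and $\dim\mathcal N=1$.*

Any improvement on theorem 2 thus rests entirely on the claim that the confounder has no more values than the recorded proxies. It disappears when irrelevant noise is added to the record.

## 6 Practical Guide

The results suggest three steps.

1. **Find the balanced contrasts.** With finite $\mathcal Z$, they are the linear relations among the proxy distributions. An index restriction or a rank restriction supplies such relations.
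2. **Solve the programme.** Impose these relations on the response type masses in (4.1), separately at each proxy value. Infeasibility on a set of proxy values of positive probability refutes the model.
3. **Average over the proxies.** This gives the bounds of theorem 2.

Using only some of the balanced contrasts keeps the bounds valid. Coarsening the proxies need not, because it can create contrasts that are not balanced for the original proxies.

## 7 Example: Returns to Education without a Control Function

Let the test score band $Z$ be uniform on $\{0,1,2,3\}$. Let $W$ be marginally uniform on $[-1,1]$, with $p_W(w,z)=1+(z-\tfrac32)w/3$. A degree $A$ is obtained with probability $\eta$ in the two lower bands and $1-\eta$ in the two upper bands, where $0<\eta\le1/16$. High net worth $Y$ has probability one half in every band. Given $Z$, the variables $A$, $Y$ and $W$ are independent.

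All four proxy distributions differ, so every control function determines $Z$. Conditioning on it leaves the no-assumption bounds $[-\tfrac12,\tfrac12]$ for the average treatment effect. However, $\mathcal S$ consists of the affine functions of $z$, so balance gives

$$\mathbb E[Y(1)]=\tfrac32\mathbb E[Y(1)\mid Z=2]-\tfrac12\mathbb E[Y(1)\mid Z=3].$$

Both conditional means lie within $\eta/2$ of one half, so $\mathbb E[Y(1)]$ lies within $\eta$ of one half. Bands $1$ and $0$ bound $\mathbb E[Y(0)]$ in the same way. The effect therefore lies in $[-2\eta,2\eta]$, and section 9 shows that both endpoints are sharp.

## 8 Conclusion

With continuous proxies, common confounding says exactly that contrasts balanced for the proxies are balanced jointly for the proxies and potential outcomes. With finitely many proxy values, it adds only a limit on the number of latent types. These equivalences answer the set identification question of Tien (2023) under joint exogeneity and overlap.

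We have not treated the weaker model in which each potential outcome and the proxies are only separately exogenous, or proxies with countably infinite support. Nor have we treated estimation. The space $\mathcal N$ is the kernel of an operator and does not depend continuously on the data, so inference will need restrictions on the law of $(Z,W)$.

## 9 Proofs

We write $\langle\nu,f\rangle=\int f\,d\nu$. Expectations of $C(\mathcal Z)$-valued variables are Bochner integrals.

### Section 3 proofs

**Proof of lemma 1.** The measure $\int P_{X|z}\,d\nu(z)$ has density $\langle\nu,p_X\rangle$ with respect to $P_X$. Since $C(\mathcal Z)$ is separable, the Hahn–Banach theorem makes $\mathcal S$ the common kernel of countably many elements of $\mathcal N$. This proves the first claim.

Under assumption 2.1, the law of $Z$ given $X$ is the average of its laws given $U$. Hence $p_X=\mathbb E[p_U\mid X]$, and likewise $p_W=\mathbb E[p_U\mid W]$. These are strictly positive, and square integrable by Jensen's inequality.

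For $\nu\in\mathcal N$, put $g(U)=\langle\nu,p_U\rangle$. Then $g\in\mathcal L_2(U)$ and $\mathbb E[g(U)\mid W]=\langle\nu,p_W\rangle=0$. Completeness gives $g(U)=0$. Applying this to the countable family above gives $p_U\in\mathcal S$, and hence $p_X\in\mathcal S$. ∎

**Proof of theorem 1.** Necessity is lemma 1. Now take a balanced structure, so that $p_X\in\mathcal S$.

*Step 1: a countable mixture.* Choose $\epsilon>0$ and an event $G$, determined by $X$ and of positive probability, on which $\min_zp_X\ge2\epsilon$ and $W$ avoids the atoms of its law. Put $\ell=p_X-\epsilon\mathbf 1_G$. Constants belong to $\mathcal S_0$, so $\ell\in\mathcal S$, and $p_X/2\le\ell\le p_X$.

Fix a countable dense $\mathbb Q$-linear subspace $\mathcal E$ of $\mathcal S_0$ and enumerate it. Let $s_0=0$. For $n\ge1$, let $s_n$ be the first element of $\mathcal E$ with

$$\|s_n-(1-2^{-n})\ell\|\le2^{-n-3}\min_z\ell(z).$$

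The differences $d_n=s_n-s_{n-1}\in\mathcal E$ are measurable functions of $X$ and satisfy

$$\tfrac12\,2^{-n}\ell\le d_n\le\tfrac32\,2^{-n}\ell,\qquad\sum_nd_n=\ell.$$

Since $\int\ell\,dP_Z\ge\frac12$, we have $d_n/\int d_n\,dP_Z\le6p_X$.

List the strictly positive elements of $\mathcal E$, normalised to have integral one, as $\psi_1,\psi_2,\ldots\in\mathcal S_0$. Collecting terms gives $\ell=\sum_{u\ge1}c_u(X)\psi_u$. Here $c_u\ge0$, $\sum_uc_u\le1$, and $\|\psi_u\|\le6\|p_X\|$ whenever $c_u(X)>0$. With $\omega_u=\mathbb E[c_u(X)]$, it follows that

$$\sum_{u\ge1}\omega_u\|\psi_u\|^2\le36\,\mathbb E\|p_X\|^2<\infty.\tag{9.1}$$

Discard indices with $\omega_u=0$. Define the probability measures $\Gamma_u=c_uP_X/\omega_u$ and $\Gamma_0=P_X(\cdot\mid G)$, and put $\omega_0=\epsilon\Pr(G)$. Then

$$P_{X|z}=\omega_0\Gamma_0+\sum_{u\ge1}\omega_u\psi_u(z)\Gamma_u.$$

*Step 2: a common component.* By (9.1), we can choose $t_u>0$ with $\sum_{u\ge1}t_u\omega_u\|\psi_u\|^2\le\omega_0/2$, and with $t_u\to\infty$ if there are infinitely many indices. For $u\ge1$, put

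$$\pi_u=(1+t_u)\omega_u\psi_u,\qquad Q_u=\frac{\Gamma_u+t_u\Gamma_0}{1+t_u}.$$

Put $\pi_0=\omega_0-\sum_{u\ge1}t_u\omega_u\psi_u$ and $Q_0=\Gamma_0$. As $\|\psi_u\|\ge1$, the function $\pi_0$ is continuous and lies between $\omega_0/2$ and $\omega_0$. We have

$$P_{X|z}=\sum_{u\ge0}\pi_u(z)Q_u,\qquad Q_u\ge\eta\Gamma_0,\tag{9.2}$$

where $\eta=\inf_ut_u/(1+t_u)>0$. Total masses in (9.2) give $\sum_u\pi_u=1$.

Define $\Pr(U=u\mid Z=z)=\pi_u(z)$. Then $p_U=\psi_u$ on $\{U=u\}$ for $u\ge1$. So $U$ is regular, by (9.1) and the choice of $t_u$.

*Step 3: oscillating functions.* The $W$-marginal $\kappa$ of $\Gamma_0$ is atomless and absolutely continuous with respect to $P_W$. Choose functions $h_1,h_2,\ldots$ of $W$, bounded by one, that are independent fair signs under $\kappa$ and vanish outside $H=\{d\kappa/dP_W>0\}$.

On $H$, the $W$-marginal of each $\Gamma_u$ has a density in $\mathcal L_1(\kappa)$. The integrals of a uniformly bounded orthonormal sequence against an integrable function tend to zero. Hence $\int h_i\,d\Gamma_u\to0$ for each $u$. Since $\int h_i\,d\Gamma_0=0$ and $1/(1+t_u)\to0$, we obtain $\sup_u|\int h_i\,dQ_u|\to0$. Pass to a subsequence with

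$$\sup_u\Big|\int h_i\,dQ_u\Big|\le4^{-i}.\tag{9.3}$$

*Step 4: a perturbation that cancels.* For $v\ge1$ we have $\pi_v\in\mathcal S_0$, so $\pi_v(z)=\mathbb E[b_v(W)\mid Z=z]$ for a bounded $b_v$. Define the bounded function

$$n_v(u)=\mathbf 1\{u=v\}-\int b_v\,dQ_u.$$

By (9.2), $\sum_u\pi_u(z)n_v(u)=0$ for all $z$. Let $v(1),v(2),\ldots$ visit each index $v\ge1$ infinitely often, and put

$$\widetilde Q_u=Q_u+\eta\sum_{i\ge1}2^{-i}\frac{n_{v(i)}(u)}{1+\|n_{v(i)}\|}\,h_i\Gamma_0.\tag{9.4}$$

The added measure has total mass zero and is dominated in absolute value by $\eta\Gamma_0$. Thus $\widetilde Q_u$ is a probability measure, and $\sum_u\pi_u(z)\widetilde Q_u=P_{X|z}$.

Let $X$ have law $\widetilde Q_u$ given $U=u$ and $Z$. This gives exogeneity and preserves the law of $(X,Z)$. Draw $(Y,A)$ from their original conditional law given $(X,Z)$, independently of $U$. The whole structure is preserved.

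*Step 5: completeness.* Let $g(U)$ be integrable with $\mathbb E[g(U)\mid W]=0$. Then $\mathbb E[g(U)h_i(W)]=0$. By (9.3), (9.4) and orthonormality,

$$\eta\,2^{-i}\,\frac{|\mathbb E[g(U)n_{v(i)}(U)]|}{1+\|n_{v(i)}\|}\le4^{-i}\,\mathbb E|g(U)|.$$

Let $i\to\infty$ along $v(i)=v$. This gives $\mathbb E[g(U)n_v(U)]=0$ for every $v\ge1$.

The perturbation in (9.4) therefore contributes nothing to $\mathbb E[g(U)b_v(W)]$, and

$$0=\mathbb E[g(U)b_v(W)]=\mathbb E\Big[g(U)\int b_v\,dQ_U\Big]=\mathbb E[g(U)\mathbf 1\{U=v\}].$$

The last equality uses the definition of $n_v$. Hence $g(v)=0$ for $v\ge1$. Since $\mathbb E[g(U)]=0$, also $g(0)=0$.

*Step 6: a continuous confounder.* Let $\xi$ be uniform on $(0,1)$ and independent of $(U,Z)$. Add to the list of functions $n_v$ all functions

$$\mathbf 1\{U=v\}\Big(\xi^j-\frac1{j+1}\Big),\qquad v\ge0,\ j\ge1.$$

They are bounded and have mean zero given $Z$, so step 4 applies with confounder $U+\xi$. If $\mathbb E[g(U+\xi)\mid W]=0$, step 5 shows that $g$ is orthogonal to these functions and to each $\mathbf 1\{U=v\}$. All moments of $g$ on each interval $(v,v+1)$ then vanish, so $g=0$. ∎

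**Proof of corollary 1.** Both statements follow from theorem 1 and the definition of the identified set. For the convexity claim after the corollary, mix two balanced structures with a coin $B$ that is independent of $Z$. Then $(X,B)$ is regular with $p_{(X,B)}\in\mathcal S$. The same holds for $X$, because $p_X=\mathbb E[p_{(X,B)}\mid X]$. ∎

**Proof of corollary 2.** In step 1 of the proof of theorem 1, choose $G$ within the never-takers. Split each $c_u(X)$ according to the finitely many patterns $(A(z))_z$, keeping the same $\psi_u$. The remaining steps are unchanged. Each $\widetilde Q_u$ is now carried by the never-takers and at most one other pattern. For any $z,z'$, everyone who changes treatment given $U=u$ therefore changes in the same direction. ∎

**Proof of corollary 3.** Let $\mathcal C=\{f\circ\tau:f\in C(\mathcal T)\}$. By compactness, these are the continuous functions that are constant on the level sets of $\tau$. Thus $\mathcal S\subseteq\mathcal C$, and (3.3) is equivalent to $p_X\in\mathcal C$ by the argument of lemma 1. By the Hahn–Banach theorem, the stated condition is equivalent to $\mathcal S=\mathcal C$. This proves sufficiency.

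If it fails, take $f\in\mathcal C\setminus\mathcal S$ with $\|f\|\le1/4$. Let $V$ be binary with $\Pr(V=1\mid Z,W)=\frac12+f(Z)$. Then $X$ is regular and satisfies (3.3). It violates (3.2), because $\frac12+f\notin\mathcal S$. ∎

### Section 4 proofs

**Proof of theorem 2.** Write $L(\ell)=\sum_\rho\phi(\rho)\int\ell_\rho\,dP_Z$. It suffices to treat the upper endpoint.

*Step 1: validity.* For a balanced structure, put

$$\ell_\rho(w)=\Pr(V=\rho\mid W=w)\,p_X((\rho,w),\cdot)\in\mathcal S.$$

The densities of $(A,V,W)$ given $Z=z$ solve (4.1) for almost all $(w,z)$. By continuity and full support, $\ell(w)\in K_w$ for almost all $w$. Hence $\theta=\mathbb E[L(\ell(W))]\le\bar\theta$.

*Step 2: sharpness.* Let $\ell^0(w)$ be the array from the structure in assumption 4.1.2. Its entries are strictly positive. Fix $t\in(0,1)$.

The feasible pairs $(w,\ell)$ form a Borel set, and $|L|\le\max|\phi|$ on it. A bounded Borel objective on a Borel set has a universally measurable value function and universally measurable $t$-optimal selections (Bertsekas and Shreve, 1978, propositions 7.47 and 7.50). Take such a selection $\ell^1(w)$, and put $\ell=(1-t)\ell^1+t\ell^0$. Replace $\ell(w)$ by $\ell^0(w)$ wherever

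$$I(w)=\sum_\rho\frac{\|\ell_\rho(w)\|^2}{\int\ell_\rho(w)\,dP_Z}$$

exceeds a constant $M$.

Let $m(w,z)$ be the non-negative solution of (4.1) with least Euclidean norm. Define a structure by

$$\Pr(A=a,\,V=\rho,\,W\in dw\mid Z=z)=m_{a\rho}(w,z)P_W(dw),\qquad Y=V_A.$$

It reproduces the data. The density $p_X=\ell_\rho(w)/\int\ell_\rho(w)\,dP_Z$ is strictly positive and belongs to $\mathcal S$. After the replacement, $\mathbb E\|p_X\|^2=\mathbb E[I(W)]<\infty$. So the structure is balanced.

Its parameter tends to $\bar\theta$ as $M\to\infty$ and then $t\to0$. Convexity gives the interval, and theorem 1 makes it the identified set.

*Step 3: duality.* Fix $w$ and write $K=K_w$, a closed, bounded and convex set. The objective in (4.3) equals

$$\sigma(\nu)=\sup_{\ell\in K}\sum_\rho\langle\nu_\rho,\ell_\rho\rangle.$$

Indeed, at each $z$ the best allocation in (4.1) gives all of $p_{ay}$ to a compatible type whose $\nu_\rho$ has the largest density. This measurable allocation can be approximated by continuous allocations in $\mathcal L_1(\sum_\rho|\nu_\rho|)$.

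The constraints in (4.3) say exactly that $\nu$ agrees with $L$ on $\mathcal S^{\mathcal R}$. So $\sigma(\nu)\ge\bar\theta(w)$ for every feasible $\nu$.

For the reverse inequality, let $K^\delta$ be the open $\delta$-neighbourhood of $K$, and let $v_\delta$ be the supremum of $L$ on $K^\delta\cap\mathcal S^{\mathcal R}$. Let $q$ be the Minkowski functional of $K^\delta-\ell^0$. On $\mathcal S^{\mathcal R}$ we have $L\le(v_\delta-L(\ell^0))q$. The Hahn–Banach theorem extends $L$ to a functional $\nu$ with the same bound, which is continuous because $q\le\|\cdot\|/\delta$. Thus $\nu$ is feasible in (4.3), and $\sigma(\nu)\le v_\delta$.

It remains to show $v_\delta\to\bar\theta(w)$ as $\delta\to0$. If $\dim\mathcal S<\infty$, this follows from compactness.

Otherwise, assumption 4.1.3 provides solutions of (4.1) for $\ell^0$ whose entries are bounded away from zero uniformly in $z$. Two types that differ in one coordinate agree in some coordinate $a$. Mass can be moved between their entries $m_{a\rho}$ without changing the data, and such moves span the zero-sum vectors in $\mathbb R^{\mathcal R}$. Hence there is $r>0$ such that $\ell^0+e\in K$ for all continuous $e$ with $\sum_\rho e_\rho=0$ and $\|e\|\le r$.

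Take $\ell\in\mathcal S^{\mathcal R}$ within $\delta$ of some $\ell'\in K$. Add $(p_W(w,\cdot)-\sum_\rho\ell_\rho)/|\mathcal R|\in\mathcal S$ to each entry of $\ell$. Now $e=\ell-\ell'$ has zero sum and norm at most $2\delta$. With $t=\sqrt\delta$ and $\delta$ small,

$$(1-t)\ell+t\ell^0=(1-t)\ell'+t\Big(\ell^0+\frac{1-t}{t}e\Big)\in K\cap\mathcal S^{\mathcal R}.$$

Therefore $v_\delta\le\bar\theta(w)+O(\sqrt\delta)$. ∎

**Proof of corollary 4.** Let $\mathcal Z_a=\{z:\Pr(A=a\mid z)=1\}$. Under (4.4), some $\nu$ supported on $\mathcal Z_a$ has $\nu-P_Z\in\mathcal N$. Balance then gives $\mathbb E[Y(a)]=\int\mathbb E[Y\mid z]\,d\nu(z)$.

If (4.4) fails for $a$, some $\psi\in\mathcal S$ vanishes on $\mathcal Z_a$ and has $\int\psi\,dP_Z\ne0$. Choose types $\rho,\rho'$ that differ only in coordinate $a$. In the assumed structure, move the signed mass $t(w)\psi(z)$ from $m_{1-a,\rho}(w,z)$ to $m_{1-a,\rho'}(w,z)$. Both entries are positive outside $\mathcal Z_a$, so we can choose $t(w)\in(0,1]$ such that neither changes by more than half.

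The new structure is balanced and reproduces the data. It changes $\mathbb E[Y(a)]$ but not $\mathbb E[Y(1-a)]$. Both structures are admissible by theorem 1. ∎

### Section 5 proofs

**Proof of theorem 3.** Completeness embeds $\mathcal L_2(U)$ injectively in a $k$-dimensional space, so $U$ has at most $k$ values. Necessity then follows from lemma 1.

Conversely, write $p_X=\sum_{u=1}^{j}c_u(X)\psi_u$ with $j\le k$ and measurable convex weights. We may assume $\omega_u=\mathbb E[c_u(X)]>0$. Let $\Gamma_u=c_uP_X/\omega_u$, take $0<\eta<\min_{u,z}\psi_u(z)$, and put

$$\pi_u=\omega_u\frac{\psi_u-\eta}{1-\eta},\qquad Q_u=(1-\eta)\Gamma_u+\eta P_X.$$

The $\pi_u$ are positive, belong to $\mathcal S=\mathcal S_0$ and sum to one. Also $\sum_u\pi_u(z)Q_u=P_{X|z}$.

Define linear maps $Fb=(\int b(W)\,dQ_u)_u$ on $\mathbb R^k$ and $\Pi g=\sum_ug_u\pi_u$ on $\mathbb R^j$. Both $\Pi$ and $\Pi F$ have range $\mathcal S$. Hence $\operatorname{ran}F+\ker\Pi=\mathbb R^j$. Choose a complement $E\subseteq\ker\Pi$ of $\operatorname{ran}F$. Since $j\le k$, we have $\dim E\le\dim\ker F$.

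The constant vector $\mathbf 1$ is not in $\ker F$. So there is a linear map $M:\mathbb R^k\to E$ that maps $\ker F$ onto $E$ and has $M\mathbf 1=0$. For $\delta>0$, the range of $F+\delta M$ contains $E$, hence also $\operatorname{ran}F$, and so equals $\mathbb R^j$. Put

$$\widetilde Q_u=Q_u+\delta\sum_wM_{uw}\,P_X(\cdot\mid W=w).$$

For small $\delta$ these are probability measures. Their mixture with weights $\pi_u(z)$ is still $P_{X|z}$, because $\Pi M=0$. Their $W$-marginals are the rows of $F+\delta M$, which are linearly independent. This is completeness. Attach $(Y,A)$ as in theorem 1. ∎

**Proof of corollary 5.** We check that the nearly optimal structures in the proof of theorem 2 can be chosen to satisfy theorem 3. In each of them, $p_X$ has finitely many values, all strictly positive.

In case 1, these values lie in $(1-t)\mathcal D+t$ for small $t>0$. This set is the convex hull of at most $k$ strictly positive elements of $\mathcal D$.

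In case 2, the programme (4.2) does not depend on $N$. Choose the same strictly positive $\ell$ for every value of $N$. Then $p_X$ is a function of $(V,W_0)$ and has at most $k$ values. ∎

**Proof of theorem 4.** We use the following result of Berman and Karpinski (1999). For some $\delta_0\in(0,1)$, given an integer $c$ and a graph with $m$ edges and maximum degree three, it is NP-hard to distinguish these cases:

- some vertex cover has at most $c$ vertices;
- every vertex cover has more than $c+\delta_0m$ vertices.

Tree components can be solved exactly and removed. So we may assume that every component contains a cycle and that $0\le c\le m$. Orient the edges so that every component contains a directed cycle. Fix a rational $\delta\in(0,\delta_0/6000]$.

*Step 1: the data.* The instrument values are the vertices, the edges and one more point $*$. For an edge $e$ with endpoints $i,j$, let $B_{ei}$ be uniform on $\{e,i\}$ and let $C_e$ be uniform on $\{e,i,j,*\}$.

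The proxy has $k=2m+c$ values: the pairs $(e,i)$ with $i\in e$, and $c$ extra values. Under $P^0$, let $W$ be uniform, $A$ an independent fair bit and $Y=0$. For an edge $e$ from $i$ to $j$, the law of $Z$ given $(W,A)$ is

| | $A=0$ | $A=1$ |
|---|---|---|
| $W=(e,i)$ | $B_{ei}$ | $B_{ei}$ |
| $W=(e,j)$ | $B_{ej}$ | $C_e$ |

Each extra proxy value copies the first row for one fixed edge. Under $P^1$, all four variables are independent, $Z$ and $W$ keep their $P^0$-marginals, and $A,Y$ are fair bits. The observed law is $P=(1-\delta)P^0+\delta P^1$. It is positive, rational and of polynomial size.

*Step 2: the balanced contrasts.* The measure $qP_Z$ is balanced exactly when $\mathbb E[q(Z)\mid W]=0$. This holds under $P$ if and only if it holds under $P^0$.

The first row of the table gives $q_e=-q_i$. The second then gives $3(q_j+q_*)=2(q_i+q_*)$. The directed cycles and connectedness force $q_i=-q_*$ at every vertex, and so $q_e=q_*$ at every edge.

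Thus $\dim\mathcal N=1$. A probability on $\mathcal Z$ has its density in $\mathcal D$ exactly when it puts mass one half on the vertices.

*Step 3: admissible structures.* In the $P^1$ part of the population, let $V$ be uniform on the four types and independent of $(A,Z,W)$.

First set $V=(0,0)$ in the $P^0$ part. Given $V=(0,0)$ and $W$, the instruments have at most $k$ laws, all strictly positive and with average $P_Z$. For every other type the law is $P_Z$. By theorem 3 this structure is admissible, so the identified set is non-empty.

Next set $V=(0,1-A)$ in the $P^0$ part. This structure is balanced, verifies assumption 4.1, and has effect $(1-\delta)/2$. For a fixed $\lambda\in(0,1)$, each law of $Z$ given $X$ is $\lambda D+(1-\lambda)P_Z$, where $D$ is either an entry of the table or their mixture $P_Z$.

Suppose there is a vertex cover of size at most $c$. For each vertex $i$ in it, let $B_{*i}$ be uniform on $\{*,i\}$. If $i$ covers $e=\{i,j\}$, then $C_e=\frac12B_{*i}+\frac12B_{ej}$. So every $D$ is a mixture of the at most $2m+c$ laws $B_{ei}$ and $B_{*i}$. Mix each of these with $P_Z$, using weights $\lambda$ and $1-\lambda$. Theorem 3 then shows that the effect $\frac12-\frac\delta2$ is in the identified set.

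*Step 4: a large effect gives a small cover.* Take any admissible structure with effect at least $\frac12-\delta$. Then $\Pr(Y(1)=1)\ge\frac12-\delta$. The data give $\Pr(A=0)=\frac12$ and $\Pr(Y(1)=1,A=1)=\delta/4$. Hence $\Pr(1-Y(1)\ne A)\le3\delta/2$. The law of $(Z,W,1-Y(1))$ is therefore within $5\delta$, in $\ell_1$ distance, of the $P^0$-law of $(Z,W,A)$.

Put

$$\mu_{wa}=2k\Pr(Z\in\cdot,\,W=w,\,1-Y(1)=a).$$

Call the cell $(w,a)$ good if $\mu_{wa}$ is within $1/100$ of its table entry in $\ell_1$ distance. These distances sum to at most $10k\delta$. The number $b$ of bad cells is thus at most $1000k\delta\le3000m\delta$.

By exogeneity, each $\mu_{wa}$ is a non-negative combination of the at most $k$ laws $\zeta_u$ of $Z$ given $U=u$. By lemma 1, each $\zeta_u$ puts mass one half on the vertices. If a function has positive integral under $\mu_{wa}$, it has positive integral under some $\zeta_u$. We use this twice.

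- For a good cell with entry $B_{ei}$, take the function $\mathbf 1_{\{e,i\}}-0.95$. Some $\zeta_u$ has $\zeta_u(\{e,i\})>0.95$. It puts more than $0.45$ on each of $e$ and $i$, and less than $0.05$ on $*$. Different pairs $(e,i)$ need different $u$, which accounts for at least $2m-b$ latent types.
- For a good cell with entry $C_e$, let $O$ be the complement of $\{e,i,j,*\}$ and take the function $\mathbf 1_{\{*\}}-4\cdot\mathbf 1_O-0.2$. Its integral under $\mu_{wa}$ is at least $0.05-0.042>0$. So some $\zeta_u$ has $\zeta_u(*)>0.2+4\zeta_u(O)$. As $\zeta_u(*)\le\frac12$, we get $\zeta_u(O)<0.075$ and $\zeta_u(\{i,j\})>0.425$. Any most probable vertex of $\zeta_u$ is therefore an endpoint of $e$.

At most $k-(2m-b)=c+b$ latent types have $\zeta_u(*)>0.2$. Taking one most probable vertex from each covers all but at most $b$ edges. So there is a cover of size at most $c+2b\le c+\delta_0m$.

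The supremum of the identified set is consequently at least $\frac12-\frac\delta2$ in the first case of the cover problem, and at most $\frac12-\delta$ in the second. Take $\epsilon_0=\delta/5$. ∎

### Section 7 proofs

**Sharpness in the example.** Fix $w$. Write $f=p_W(w,\cdot)$, which lies in $[\frac12,\frac32]$, and $e(z)=\Pr(A=1\mid z)$. Let $d_1,d_0$ be the affine functions with

$$d_1(2)=\tfrac\eta2f(2),\quad d_1(3)=-\tfrac\eta2f(3),\qquad d_0(1)=\tfrac\eta2f(1),\quad d_0(0)=-\tfrac\eta2f(0).$$

Both are bounded in absolute value by $15\eta/4\le(1-\eta)/4$. Hence $|d_1|\le(1-e)f/2$ and $|d_0|\le ef/2$ in all four bands. Put

$$m_{1\rho}=\frac{ef}{4}-\frac{(2\rho_0-1)d_0}{2},\qquad m_{0\rho}=\frac{(1-e)f}{4}+\frac{(2\rho_1-1)d_1}{2}.$$

These are non-negative and reproduce the data, and $\ell_\rho=m_{0\rho}+m_{1\rho}$ is affine. The objective in (4.2) is $d_1(\frac32)+d_0(\frac32)$, whose average over $W$ is $2\eta$. Reversing the signs of $d_0$ and $d_1$ gives $-2\eta$. Setting them to zero verifies assumption 4.1. By theorem 2, the identified set has endpoints $\pm2\eta$. ∎
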